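# THE OPTIMAL POLICY FOR AN UNKNOWN, HEAVY-TAILED BUDGET HAS THE SAMPLING RATIOS OF EXPECTED IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ranking and selection, expected improvement (EI) gives almost all simulations to the best design and divides the rest in the ratios of optimal computing budget allocation (OCBA). This imbalance is usually blamed on myopia. We prove that the exact Bayes-optimal policy has the same limiting allocation when the budget is unknown and has a regular heavy tail. The result holds almost surely for three or more normal designs with arbitrary distinct means and arbitrary known variances. We also find the growth rate of the sample sizes. When the hazard rate of the budget tends to one instead, the optimal policy has the sampling ratios of the knowledge gradient method.

## 1 INTRODUCTION

We derive the asymptotic sampling ratios of an exactly optimal policy for ranking and selection (R&S). In this problem, simulation runs are assigned one at a time to $M$ designs, and one design is selected when the runs end. The optimal Bayesian policy solves an intractable dynamic program, so practical methods are usually judged by comparing their limiting allocations with a static benchmark.

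That benchmark comes from optimal computing budget allocation (OCBA). Let design $x$ have mean $\mu_x$ and variance $\lambda_x^2$, and let design 1 be the best. Chen et al. (2000) recommend sample sizes with

$$\frac{N_x}{N_y}=\frac{\lambda_x^2(\mu_1-\mu_y)^2}{\lambda_y^2(\mu_1-\mu_x)^2},\qquad x,y\ne1. \tag{1}$$

These ratios approximate the allocation of Glynn and Juneja (2004), which has the best error exponent among static allocations and gives each design a positive share of the budget.

Ryzhov (2015, 2016) found the limiting allocations of two myopic methods. Expected improvement (EI) attains (1), but the share of the best design tends to one. The knowledge gradient (KG) method has different ratios, in which the gaps are not squared. Later work has largely treated the departures from the Glynn–Juneja allocation as defects. Russo (2020) points out that (1) is not rate-optimal for a finite number of designs. Qin, Klabjan, and Russo (2017) and Chen and Ryzhov (2019) modify EI to restore the balance, and Li, Gao, and Shi (2022) show that several other myopic rules attain it. On the other hand, Li and Wan (2026) show that attaining it can rule out exponential decay of the error probability.

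Much less is known about the optimal policy itself. For two designs it coincides with KG (Frazier, Powell, and Dayanik 2008). For a known budget, Peng et al. (2018) establish its consistency, and Komiyama (2022) shows that its frequentist error can decay polynomially. However, EI and KG are never told the budget. Their natural benchmark is the best policy that is not told the budget either.

We therefore let the budget $\tau$ be random, with hazard rate $h_n=P(\tau=n\mid\tau\ge n)$, and study the policy that minimizes expected opportunity cost at time $\tau$. For $M\ge3$ we prove the following.

- If $h_n\to0$, under a regularity condition that covers Pareto, lognormal and heavy-tailed Weibull laws, **the optimal policy has exactly the limiting allocation of EI**. After $n$ runs, each suboptimal design has received order $n\sqrt{h_n}$ of them, up to a factor $\sqrt{\log n}$ for the heaviest tails.
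- If $h_n\to1$, **the optimal policy has exactly the limiting allocation of KG**.
- If $h_n$ stays away from 0 and 1, every design receives a positive share.

Thus, both allocations found by Ryzhov arise from exact optimization, and the approximation (1) is an exact limit for an optimal policy. We need no restriction on the size of the gaps or variances, and no forced exploration.

These are statements about allocations, and do not say that EI is nearly optimal. EI samples each suboptimal design only order $\log n$ times (Ryzhov 2016). Our results show that it differs from the optimal policy in this growth rate, while agreeing with it in every limiting proportion.

Section 2 gives the model, Section 3 contains the results and proofs, Section 4 gives an example, and Section 5 concludes.

## 2 INDEPENDENT NORMAL RANKING AND SELECTION WITH AN UNKNOWN BUDGET

There are $M\ge3$ designs. Runs of design $x$ return independent $\mathcal N(\mu_x,\lambda_x^2)$ outputs, where $\lambda_x>0$ is known. We use the noninformative prior and one initial run per design. After $n$ runs, design $x$ has sample size $N_x^n$ and sample mean $\theta_x^n$. We omit $n$ when possible.

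The posteriors are independent $\mathcal N(\theta_x,\sigma_x^2)$ with $\sigma_x^2=\lambda_x^2/N_x$. Under the predictive law, one more run adds $\tilde\sigma_xZ$ to $\theta_x$, where $Z$ is standard normal and $\tilde\sigma_x^2=\lambda_x^2/(N_x(N_x+1))$ is the reduction in $\sigma_x^2$.

The budget $\tau\ge M$ is finite, has unbounded support, and is independent of the means and outputs. Its law is known, but its value is revealed only when it is reached. We then select the largest sample mean. Minimizing the expected opportunity cost is equivalent to maximizing $\mathbb E\max_x\theta_x^\tau$.

In a state $S=(\theta,(N_x),n)$, let $R$ be the remaining budget $\tau-n$, conditioned on $\tau\ge n$. Define

$$U(S)=\sup_\pi\mathbb E^\pi\max_x\theta_x^{n+R},\qquad V(S)=U(S)-\max_x\theta_x .$$

Let $S^x$ be the state after a run of $x$, and let $\nu_x^{KG}$ be the expected increase in $\max_y\theta_y$ from that run. Bellman's equation reads

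$$V(S)=\max_xQ_x(S),\qquad Q_x(S)=(1-h_n)\left(\nu_x^{KG}+\mathbb EV(S^x)\right).$$

An *optimal policy* chooses a maximizer in every state, with ties broken arbitrarily. It attains $U$, because $V$ is bounded and $\tau$ is finite. Randomizing or discarding runs cannot increase $U$. Backward induction for the budget $\min(\tau,m)$, followed by $m\to\infty$, shows that $U$ is convex in $\theta$ and nonincreasing in each $N_x$ for fixed $\theta$ and $n$.

An optimal policy prescribes a decision for every $n$. As is usual for EI, we study these decisions when the outputs are generated by a fixed vector $\mu$ with distinct components. "Almost surely" refers to these outputs, while expectations in the proofs use the predictive law.

We call the budget *regularly heavy-tailed* if $h_n\to0$ and there is a constant $K$ such that, for all large $n$,

$$0<\frac{n}{Km}\,h_n\le h_m\le Kh_n\qquad\text{for all }m\ge n. \tag{2}$$

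This holds, for example, if $h_n$ decreases to zero and $nh_n$ is nondecreasing. It implies that $nh_n$ is eventually bounded away from zero.

## 3 SAMPLING RATIOS FOR THE OPTIMAL POLICY

The intuition is as follows. Late in the experiment, further runs matter only if some design overtakes the leader. With a heavy-tailed budget, the most likely way for this to happen involves many more runs of both that design and the leader. Runs of the leader are needed whichever design it is, and they also help to reveal which design it is. They should therefore be made first. The proof makes this interchange quantitative, and also shows when it stops being profitable.

Each $\theta_x^n$ converges, either to $\mu_x$ or to the mean of finitely many outputs. These limits are almost surely distinct, since there are only countably many candidates. Fix such a sample path and label the designs in decreasing order of their limits. We will show that the limits are the true means, so that $\mu_1>\dots>\mu_M$. Designs $x\ge2$ are called *challengers*.

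A state is *separated* if the differences $\theta_x-\theta_y$, $x<y$, lie in a fixed compact subset of $(0,\infty)$ whose interior contains their limits. All late states on our path are separated. Positive constants $c,C$ may change from line to line. They may depend on the problem and the sample path, but not on the time or state. The symbol $\asymp$ means equality up to such constants.

**In Sections 3.1–3.4, the budget is regularly heavy-tailed and $n$ is sufficiently large.**

### 3.1 Pairwise Bounds and the Cost of Delay

Let $g(d,u)=\mathbb E(\sqrt u\,Z-d)^+$. For $d$ in a compact subset of $(0,\infty)$ and $0<u\le C$, the normal tail estimates give

$$g(d,u)\asymp u^{3/2}e^{-d^2/(2u)},\qquad \partial_ug(d,u)=\frac{\phi(d/\sqrt u)}{2\sqrt u}\asymp\frac{g(d,u)}{u^2}, \tag{3}$$

where $\phi$ is the standard normal density. For each challenger, put

$$d_x=\theta_1-\theta_x,\qquad H_x=\frac{d_x^2}{2(\sigma_1^2+\sigma_x^2)},\qquad G_x=g(d_x,\sigma_1^2+\sigma_x^2).$$

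Here $G_x$ is the complete expected improvement of Salemi et al. (2019). Write $H=\min_{x\ge2}H_x$, $G=\sum_{x\ge2}G_x$ and $k=\min_{x\ge1}N_x$. In separated states,

$$H_x\asymp\min(N_1,N_x),\qquad H\asymp k,\qquad G_x\asymp H_x^{-3/2}e^{-H_x},\qquad H_x^2G_x\le Ck^2G. \tag{4}$$

Let $u_x(r)$ be the largest reduction in $\sigma_1^2+\sigma_x^2$ that $r$ runs can achieve. The reductions from successive runs of a design decrease. Hence a single deterministic sequence attains $u_x(r)$ for every $r$: always run whichever of $1,x$ has the larger $\tilde\sigma$. We call this the *pair plan* for $x$, and set $v_x=\mathbb E\,g(d_x,u_x(R))\le G_x$.

The first result combines the two-design optimality of KG (Frazier, Powell, and Dayanik 2008) with a familiar pairwise bound (see He, Chick, and Chen 2007).

**Proposition 1** *In any state and under any policy, $\mathbb E(\theta_x^{n+r}-\theta_1^{n+r})^+\le g(d_x,u_x(r))$. Moreover,*

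$$\theta_1+\max_{x\ge2}v_x\le U\le\theta_1+\sum_{x\ge2}v_x. \tag{5}$$

*Proof.* Suppose the first run reduces $\sigma_1^2+\sigma_x^2$ by $t\ge0$. It adds independent $\mathcal N(0,t)$ noise to $d_x$. By induction on $r$, the expectation is at most $g(d_x,t+u_x'(r-1))$, where $u'_x$ refers to the new sample sizes. Since $t+u_x'(r-1)\le u_x(r)$, the first claim follows. The pair plan attains equality. For (5), use $\max_y\theta_y=\theta_1+\max_{x\ge2}(\theta_x-\theta_1)^+$ and the fact that $\theta_1$ is a martingale. ∎

Let $S^+$ be the state $S$ with only the clock advanced by one. Then $W=(1-h_n)V(S^+)$ is the value of discarding the next run, and $D=V-W\ge0$ is the *cost of delay*. The comparison with a discarded run follows the idea of expected Bellman improvement in Komiyama (2022).

**Proposition 2** *In separated states:*

1. $V\ge G\exp\big(-C(1+k\sqrt{h_n})\big)$*, and in particular* $V\ge e^{-Ck}$*.*
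2. $D\ge cV/n^2$*. If* $k\le n\sqrt{h_n}$*, then* $D\ge ch_nV$*.*
3. $V-Q_x\ge D-G_x$ *for every challenger* $x$*.*

*Proof.* Take $z$ with $H_z=H$. Then $\sigma_1^2+\sigma_z^2\asymp1/k$ and $u_z(r)\ge\sigma_1^2+\sigma_z^2-C/r$. By (3) and (5),

$$V\ge c\,P(R\ge r)\,G\,e^{-Ck^2/r}\qquad\text{for }r\ge Ck. \tag{6}$$

Condition (2) gives $P(R\ge r)\ge e^{-Ch_nr}$. Taking $r=\lceil k/\sqrt{h_n}\rceil$ proves part 1.

For part 2, let $\kappa_i\ge0$ be the expected increase in $\max_y\theta_y$ due to the $i$th run of an optimal policy started at $S^+$. Then $\sum_i\kappa_i\le G$ and $W=\sum_iP(R\ge i+1)\kappa_i$. Starting the same policy immediately gives $V\ge\sum_iP(R\ge i)\kappa_i$. With $\underline h=\min_{1\le i\le r}h_{n+i}$, we obtain

$$D\ge\sum_ih_{n+i}P(R\ge i+1)\kappa_i\ge\underline h\,\big(W-P(R>r)G\big). \tag{7}$$

Thus $D\ge\underline hV/4$ whenever $P(R>r)G\le V/2$.

By (6), $V\ge cP(R\ge n^2)G$. Since $h_m\ge c/m$, the choice $r=An^2$ works for a large constant integer $A$, and gives $\underline h\ge c/n^2$. If $k\le n\sqrt{h_n}$, part 1 gives $V\ge Ge^{-Cnh_n}$, while (2) gives $P(R>An)\le e^{-cnh_n\log A}$. Then $r=An$ works, and $\underline h\ge ch_n$.

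For part 3, take a policy that starts with $x$. Imitate it, but discard every run of $x$, feed the policy fictitious outputs drawn from the predictive law of $x$, and select among the other designs. By independence, the data on those designs have the same law as before. Since

$$\max_y\theta_y\le\max_{y\ne x}\theta_y+(\theta_x-\theta_1)^+,$$

Proposition 1 gives $Q_x\le W+G_x$. ∎

Combining the three parts with (4), we find that

$$\text{if challenger }x\text{ is optimal, then }H_x\le H+C\big(k\sqrt{h_n}+\log n\big). \tag{8}$$

### 3.2 No Design Is Neglected

To use (8), we need $k$ to grow faster than $\log n$. We show that, when $k$ is small, a run of a heavily sampled design is not worth the delay it causes.

Write $U^+(\cdot)$ for $U$ as a function of the means, with the sample sizes and clock of $S^+$. Let $\mathbf e_x$ be the $x$th unit vector, and define

$$\Gamma_x(s)=\mathbb E\,U^+(\theta+sZ\mathbf e_x)-U^+(\theta),\qquad \eta=1-\frac{V(S^+)}{\sum_zv_z(S^+)}\in[0,1].$$

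**Proposition 3** *Suppose that $x$ is optimal in a separated state with $N_x\ge n/(2M)$ and $k\le n\sqrt{h_n}$. Then, for $\tilde\sigma_x\le s\le1/k$,*

$$h_nV\le\frac{C}{ns}\,\Gamma_x(s),\qquad \Gamma_x(s)\le C(\eta+s^2k^2)V. \tag{9}$$

*Proof.* As $U$ is nonincreasing in $N_x$, we have $D=Q_x-W\le\Gamma_x(\tilde\sigma_x)$. The function $\Gamma_x$ is convex and vanishes at zero, so $\Gamma_x(\tilde\sigma_x)\le\tilde\sigma_x\Gamma_x(s)/s$. The first inequality now follows from $\tilde\sigma_x\le C/n$ and Proposition 2.

Next, we claim that

$$\partial_ug(d_z,u)\le Ck^2\big(g(d_z,u)+V\big). \tag{10}$$

For $u\ge1/(Ak)$, this follows from (3). For smaller $u$, the derivative is at most $Ce^{-cAk}$, which is at most $CV$ when the constant $A$ is large. Since $sk\le1$, Gronwall's inequality gives

$$g(d_z,u+s^2)\le g(d_z,u)+Cs^2k^2\big(g(d_z,u)+V\big). \tag{11}$$

Apply the upper bound in (5) at $\theta+sZ\mathbf e_x$. Averaging over $Z$ adds at most $s^2$ to each variance argument. The second inequality follows from (11) and $\sum_zv_z(S^+)\le MV(S^+)\le CV$. ∎

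**Proposition 4** *Under an optimal policy, $\min_xN_x^n\ge(\log n)^2$ for all large $n$. In particular, $\theta^n\to\mu$.*

*Proof.* The design with the largest sample size at time $n$ was last run at a time $m\ge n/(2M)$, when its sample size was at least $m/(2M)$. It therefore suffices to rule out, for large $n$, an optimal design $x$ with $N_x\ge n/(2M)$ in a state with $k\le(\log n)^3$. Such a state satisfies $k\le n\sqrt{h_n}$.

Taking $s=1/k$ in (9) gives

$$k\ge cnh_n. \tag{12}$$

We may therefore assume that $h_n\le n^{-1/2}$. Proposition 2 then gives $V\ge cG$. Let $\tilde\mu$ be a posterior draw, and let $U^*(\theta)=\mathbb E\max_y\tilde\mu_y$ be the value under perfect information. Since $U^+\le U^*$,

$$\Gamma_x(s)\le\big[U^*(\theta)-U^+(\theta)\big]+\big[\mathbb EU^*(\theta+sZ\mathbf e_x)-U^*(\theta)\big]. \tag{13}$$

We take $s=n^{-1/12}$ and bound the two brackets.

For the first, run every design $r=\lceil n^{1/3}\rceil$ times. The budget interrupts this with probability at most $Cn^{-1/6}$, at an expected loss of at most $G$ relative to $U^*$. Otherwise, write $\tilde\mu_z-\tilde\mu_1=X_z+\xi_z$. Here $X_z$ is the updated posterior mean, and $\xi_z$ is an independent centered normal variable with variance $t_z\le C/r$. The loss is at most $\sum_z\mathbb E[\xi_z^+;X_z+\xi_z>0]$.

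Given $X_z+\xi_z$, the variable $\xi_z$ has mean $t_z(X_z+\xi_z+d_z)/(\sigma_1^2+\sigma_z^2)$ and variance at most $t_z$. Also $P(X_z+\xi_z>0)\asymp H_zG_z$. Each term is thus at most $CH_z^2G_z/\sqrt r$. By (4), the first bracket is at most $Ck^2n^{-1/6}G$.

For the second, let $Y_t\sim\mathcal N(\theta_x,\sigma_x^2+t)$ be independent of $\tilde\mu$, and let $p_y$ be the density of $\tilde\mu_y$. By the heat equation, the bracket equals

$$\frac12\int_0^{s^2}\sum_{y\ne x}\mathbb E\big[p_y(Y_t);\ \tilde\mu_z<Y_t\text{ for all }z\ne x,y\big]\,dt.$$

Each summand is at most the density of $Y_t-\tilde\mu_y$ at zero. Fix a large constant $A$ and consider three cases.

- If $1\in\{x,y\}$, that density is at most $Ck^2G$ by (3), (10) and (11).
- If $x,y\ne1$ and $N_y>Ak$, it is at most $Ce^{-cAk}\le CG$, because $|\theta_x-\theta_y|\ge c$.
- If $x,y\ne1$ and $N_y\le Ak$, the summand is at most $C\sqrt k\,P(\tilde\mu_1<Y_t)$. This probability is at most $C\partial_ug(d_x,\sigma_1^2+\sigma_x^2+t)\le Ck^2G$.

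Hence $\Gamma_x(s)\le Ck^3n^{-1/6}G$. Now (9) gives $h_n\le Ck^3n^{-13/12}$, contradicting $h_n\ge c/n$. ∎

It follows from (8) that, along our sample path,

$$H_x\le(1+o(1))H\quad\text{whenever challenger }x\text{ is run.} \tag{14}$$

### 3.3 The Best Design Goes First

We now carry out the interchange, a type of argument that is classical in bandit theory (Gittins 1979). Put

$$\rho_x=\frac1{2H_x}=\frac{\sigma_1^2+\sigma_x^2}{d_x^2}.$$

The next result says that a well-sampled challenger is run only if it is the most threatening one by a definite margin.

**Proposition 5** *There are $c_0,C_0>0$ with the following property for all large $n$. If the optimal policy runs challenger $x$ at time $n$, and*

$$H_x\ge C_0\left(N_1\sqrt{h_n}+\sqrt{N_1\log n}\right), \tag{15}$$

*then $\rho_x\ge\rho_y+c_0\sigma_1^2$ for every other challenger $y$.*

*Proof.* Let $\ell(S)=V(S)-Q_x(S)\ge0$ be the loss from running $x$.

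*Step 1: moving runs of design 1 forward.* We claim that, in any state,

$$\ell(S)\ge(1-h_n)\,\mathbb E\,\ell(S^1)-\sum_{z\ge2}g(d_z,\sigma_z^2). \tag{16}$$

Let $\pi$ attain $Q_x(S)$, and let its first run of design 1 be its $T$th run, where $2\le T\le\infty$. Define $\pi'$ to run design 1, set the output aside, and follow $\pi$, using the stored output when $\pi$ first requests design 1.

If $R\ge T$, the two policies have the same data. If $1\le R<T$, then $\pi'$ can select using the first $R-1$ outputs of $\pi$. The event $\{T>r\}$ is determined before the $r$th run of $\pi$. Thus the value of $\pi$ exceeds that of $\pi'$ by at most

$$\sum_{r\ge1}P(R=r)\,\mathbb E^\pi\big[\max_y\theta_y^{n+r}-\max_y\theta_y^{n+r-1};\,T>r\big].$$

Each expectation is nonnegative. Their sum is the expected improvement made while $\theta_1$ remains fixed, which is at most $\sum_zg(d_z,\sigma_z^2)$ by Jensen's inequality.

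Since $\pi'$ runs 1 and then $x$, its value is at most $Q_1(S)-(1-h_n)\mathbb E\ell(S^1)$. Together with $Q_1\le V$, this proves (16).

Let $S'$ be the state after $b$ runs of design 1, and let $\zeta\sim\mathcal N(0,s^2)$ be the resulting change in $\theta_1$. Iterating (16) from a state where $\ell(S)=0$ gives

$$P(R\ge b)\,\mathbb E\,\ell(S')\le b\sum_{z\ge2}g(d_z,\sigma_z^2+s^2). \tag{17}$$

*Step 2: choice of scales.* Suppose that $\rho_x<\rho_y+c_0\sigma_1^2$ for some other challenger $y$. Set $B=H^2\sigma_1^2$, and note that $H\sigma_1^2\le C$. Fix a small $\varepsilon>0$. The constants $c,C,c_1$ below do not depend on it.

By (14) and (15), taking $C_0$ large makes each of

$$k\sqrt{h_n},\qquad\log n,\qquad N_1h_n \tag{18}$$

as small a multiple of $\varepsilon^3B$ as we wish. Our supposition gives $H_y\le H_x+Cc_0B$ for small $c_0$. By (8), we can therefore choose $c_0$ and $C_0$ so that

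$$H\le H_x,H_y\le H+\varepsilon^3B.$$

Take $b=\lceil\varepsilon^3N_1\rceil$. Then $s^2\asymp\varepsilon^3\sigma_1^2$, and $s^2\le\sigma_1^2/2$.

*Step 3: the right side of (17).* For every challenger,

$$\frac{\sigma_z^2+s^2}{d_z^2}\le\rho_z-c\sigma_1^2\le\frac1{2H}-c\sigma_1^2 .$$

Hence $d_z^2/(2(\sigma_z^2+s^2))\ge H+c_1B$ for some $c_1>0$. The right side of (17) is at most $Cne^{-H-c_1B}$.

*Step 4: the left side of (17).* Consider the event that $\zeta$ has the sign of $d_y-d_x$ and

$$\varepsilon^2H\sigma_1^2\le|\zeta|\le2\varepsilon^2H\sigma_1^2.$$

Its probability is at least $e^{-C\varepsilon B}$ for large $n$. On this event $S'$ is separated, and for $z\in\{x,y\}$,

$$H_z'=H_z\,(1+\zeta/d_z)^2\,\big(1+O(\varepsilon^3H\sigma_1^2)\big).$$

Since $|1/d_x-1/d_y|\ge c$, for small $\varepsilon$ we obtain

$$H_x'-H_y'\ge c\varepsilon^2B,\qquad H_y'\le H+C\varepsilon^2B.$$

Apply Proposition 2 at $S'$, whose clock is at most $2n$ and whose smallest sample size is at most $2k$. Using (4) and (18),

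$$\ell(S')\ge e^{-H_y'-\varepsilon^3B}-Ce^{-H_x'}\ge e^{-H-C\varepsilon^2B}.$$

Also $P(R\ge b)\ge e^{-CN_1h_n}\ge e^{-\varepsilon^3B}$. The left side of (17) is thus at least $e^{-H-C\varepsilon B}$. As $\log n\le\varepsilon^3B$, this contradicts Step 3 when $\varepsilon$ is small. ∎

It remains possible that the challengers take turns at having this margin. We exclude this by observing that, up to noise, runs of design 1 can only increase $\rho_3-\rho_2$. Let

$$a_n=n\sqrt{h_n}+\sqrt{n\log n}.$$

Then $a_n=o(n)$, and (2) gives $a_m\le Ca_n$ for $m\le n$.

**Proposition 6** *Almost surely, $N_x^n=O(a_n)$ for every challenger $x$.*

*Proof.* Write $\Delta_x=\mu_1-\mu_x$, and let $\bar Y_{x,j}$ be the mean of the first $j$ outputs of $x$. By the Borel–Cantelli lemma, almost surely the sum of the noise terms numbered $i+1,\dots,j$ of any design is at most $C\sqrt{(j-i)\log(j+1)}$ in absolute value, for all $0\le i<j$. Therefore

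$$\rho_x=\frac{\sigma_1^2}{\Delta_x^2}+\varphi_x(N_x)+o(\sigma_1^2)+O\!\left(\frac1{N_x}\sqrt{\frac{\log N_1}{N_1}}\right), \tag{19}$$

where $\varphi_x(j)=\lambda_x^2/\psi_x(j)^2$ and $\psi_x(j)=\sqrt j\,(\mu_1-\bar Y_{x,j})$.

For large $i$ and $i\le j\le2i$, the same noise bound gives

$$\psi_x(j)-\psi_x(i)\ge\frac{c(j-i)-C\sqrt{(j-i)\log i}}{\sqrt i}\ge-\frac{C\log i}{\sqrt i}.$$

It also gives $|\psi_x(i+1)-\psi_x(i)|\le C\log i/\sqrt i$. For $j\ge2i$, we have $\psi_x(j)\ge\psi_x(i)$ by the law of large numbers. Consequently,

$$\varphi_x(j)\le\varphi_x(i)+\frac{C\log i}{i^2}\quad(j\ge i),\qquad\varphi_x(i+1)\ge\varphi_x(i)-\frac{C\log i}{i^2}. \tag{20}$$

Suppose that design 2 is run at a late time $n$ with $N_2^n\ge Aa_n$, where $A$ is a large constant. At any late time $m\le n$, the right side of (15) is at most $Ca_n$. It is also $o(N_1^m)$, by Proposition 4. Hence (15) holds at time $m$ whenever $H_x^m\ge c\min(N_1^m,Aa_n)$.

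In particular, Proposition 5 applies at time $n$ and gives $\rho_2^n>\rho_3^n$. By (4), $N_3^n\ge c\min(N_1^n,Aa_n)$.

Let $m<n$ be the last time that design 3 was run, so that $N_3^m=N_3^n-1$ and $m\to\infty$ with $n$. Put $L=\min(N_1^m,Aa_n)$. Then $H_3^m\ge cL$, and Proposition 5 gives

$$\rho_3^m-\rho_2^m\ge c_0(\sigma_1^m)^2.$$

This also implies $N_2^m\ge cL$. When we compare times $m$ and $n$, the errors in (19) and (20) total at most

$$\frac{o(1)}{N_1^m}+\frac CL\sqrt{\frac{\log N_1^m}{N_1^m}}+\frac{C\log L}{L^2}\le\left(o(1)+\frac CA\right)(\sigma_1^m)^2.$$

The last step holds because either $L=N_1^m$ or $A\sqrt{n\log n}\le L\le n$. We conclude that

$$\rho_3^n-\rho_2^n\ge\left(c_0-o(1)-\frac CA\right)(\sigma_1^m)^2+\big((\sigma_1^m)^2-(\sigma_1^n)^2\big)\left(\frac1{\Delta_2^2}-\frac1{\Delta_3^2}\right)>0$$

for large $A$, a contradiction. Thus $N_2^n=O(a_n)$.

Finally, whenever $x\ge3$ is run, (14) gives

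$$\frac{\sigma_1^2+\sigma_x^2}{\Delta_x^2}\ge(1-o(1))\frac{\sigma_1^2+\sigma_2^2}{\Delta_2^2}.$$

Since $\Delta_x>\Delta_2$, this forces $\sigma_x^2\ge c\sigma_2^2$, that is, $N_x\le CN_2$. ∎

### 3.4 Connection to EI and OCBA

We can now prove the main result. Its two conclusions are those obtained for EI by Ryzhov (2015, 2016).

**Theorem 1** *Let $M\ge3$ and $\mu_1>\dots>\mu_M$, and let the budget be regularly heavy-tailed. Under every optimal policy, almost surely,*

$$\frac{N_1^n}n\to1,\qquad\frac{N_x^n}{N_y^n}\to\frac{\lambda_x^2(\mu_1-\mu_y)^2}{\lambda_y^2(\mu_1-\mu_x)^2}\quad\text{for all }x,y\ne1.$$

*Proof.* The first limit follows from Proposition 6. It implies $H_x=(1+o(1))N_x\Delta_x^2/(2\lambda_x^2)$. Apply (14) at the last run of $x$ before time $n$. Since then, $N_x$ has increased by one and $N_y$ has not decreased. Thus

$$N_x^n\Delta_x^2/\lambda_x^2\le(1+o(1))\,N_y^n\Delta_y^2/\lambda_y^2.$$

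Exchanging $x$ and $y$ completes the proof. ∎

The condition $M\ge3$ is necessary. With two designs, (5) shows that the pair plan is optimal for every budget distribution, and it gives $N_1^n/N_2^n\to\lambda_1/\lambda_2$.

To bound the sample sizes from below, we show that the upper bound in (5) is nearly attained. Finding the relevant challenger wastes only a bounded number of runs on average.

**Proposition 7** *Along the sample path of an optimal policy, $\eta\le Ch_n$ for all large $n$.*

*Proof.* All quantities refer to $S^+$. Let $J=\lceil(\log n)^{3/2}\rceil$, so that $J=o(k)$. By Theorem 1, every challenger has $N_x\asymp k=o(N_1)$. In particular, its pair plan begins with $J$ runs of $x$.

Call a challenger $z$ *high after $j\ge1$ runs* if the mean of its next $j$ outputs exceeds $\theta_z+d_z/4$, with $\theta_z,d_z$ fixed at their current values. Otherwise call it *low*. Initially all challengers are low. Use the following policy.

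- If exactly one challenger is high, run it.
- Otherwise, run each challenger once.
- As soon as some challenger has received $J$ runs, commit to the remainder of its pair plan.

Fix $x$. Let $L\ge1$ be the smallest integer such that, for every $j\in[L,J]$, design $x$ is high after $j$ runs and all other challengers are low after $j$ runs. If $2L<J$, the policy makes at most $L$ full rounds, and at most $L$ further runs of each other challenger. It therefore commits to $x$, and executes the pair plan with a delay of at most $2ML$ runs.

For $r\ge J$, let $f(r)$ be the conditional expectation of $(\theta_x-\theta_1)^+$ after $r$ steps of the pair plan, given its first $J$ outputs. Set $f(r)=0$ for $r<J$, and let $F=\sum_rP(R=r)f(r)$. Then

$$v_x\ge\mathbb EF\ge v_x-g(d_x,CJ/k^2)\ge v_x-h_nV,$$

since $V\ge e^{-Ck}$, $h_n\ge c/n$ and $k/J\to\infty$.

The function $f$ is nonnegative and nondecreasing, and (2) gives $P(R\ge r+w)\ge(1-Ch_nw)P(R\ge r)$. Hence the event of committing to $x$ contributes at least

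$$\mathbb E\big[F\,(1-Ch_nL-1_{\{2L\ge J\}})\big] \tag{21}$$

to $\mathbb E(\max_y\theta_y^\tau-\theta_1^\tau)$.

Another challenger is high after $j\le J$ runs with probability at most $e^{-cj}$, independently of $F$. Now suppose that $x$ is low after $j$ runs, and put $q=j/(N_x+j)$. Its gap is then at least $d_x(1-q/4)$. For $r\ge J$, the variance reduction still to come is

$$u_x(r)-q\sigma_x^2\le(1-3q/4)\,u_x(r),$$

because $u_x(r)\le\sigma_1^2+\sigma_x^2\le4\sigma_x^2/3$. We have $(1-q/4)^2/(1-3q/4)\ge1+q/4$ and $d_x^2/(2u_x(r))\ge cN_x$. Thus (3) gives

$$\mathbb E[F;\ x\text{ is low after }j\text{ runs}]\le Ce^{-cj}v_x .$$

A union bound yields $\mathbb E[F;L>j]\le Ce^{-cj}v_x$. As $e^{-cJ}=o(h_n)$, expression (21) is at least $v_x-Ch_nV$. Summing over the disjoint commitment events gives $V\ge\sum_xv_x-Ch_nV$. ∎

**Theorem 2** *Under the assumptions of Theorem 1, almost surely there are $c,C>0$ such that, for every $x\ne1$ and all large $n$,*

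$$c\,n\sqrt{h_n}\le N_x^n\le C\left(n\sqrt{h_n}+\sqrt{n\log n}\right).$$

*In particular, $N_x^n\asymp n\sqrt{h_n}$ whenever $\liminf_n nh_n/\log n>0$.*

*Proof.* The upper bound is Proposition 6. Suppose design 1 is run at a late time $n$, and put $s=\sqrt{h_n}/k$. If $s<\tilde\sigma_1$ or $k>n\sqrt{h_n}$, then already $k\ge cn\sqrt{h_n}$. Otherwise, Propositions 3 and 7 give

$$h_n\le\frac{C(h_n+s^2k^2)}{ns}\le\frac{Ck\sqrt{h_n}}n,$$

which is the same bound. For general $n$, apply this at the last run of design 1, which occurs after time $n/2$, and use (2). ∎

The posterior probability of incorrect selection lies between the maximum and the sum of the pairwise probabilities $P(Z>\sqrt{2H_x})$. Its logarithm is therefore $-(1+o(1))H=-o(n)$. Thus, the optimal policy lets this probability decay subexponentially, although even equal allocation would make it decay exponentially.

### 3.5 Lighter Tails and the KG Policy

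We now drop the heavy-tail assumption. Let $c_x=|\mu_x-\max_{y\ne x}\mu_y|/\lambda_x$. The limiting ratios of KG are $N_x^n/N_y^n\to c_y/c_x$ (Ryzhov 2015).

**Theorem 3** *Let the means be distinct. The following hold almost surely under every optimal policy.*

1. *If $0<\liminf h_n\le\limsup h_n<1$, then $\liminf N_x^n/n>0$ for every $x$.*
2. *If $h_n\to1$, then $N_x^n/N_y^n\to c_y/c_x$ for all $x,y$.*

*Proof.* In part 1, (6) with $r\asymp k$ gives $V\ge e^{-Ck}$, and (7) with $r\to\infty$ gives $D\ge cV$. Also $V(S^+)\le CV$. These are the only facts about the budget used to prove (9). Taking $s=1/k$ there, we get $k\ge cn$ whenever a design with $N_x\ge n/(2M)$ is run. (If $1/k<\tilde\sigma_x$, this bound is immediate.) The last-run argument of Proposition 4 extends the bound to all large $n$.

For part 2, note that $Q_x/(1-h_n)=\nu_x^{KG}+O(1-h_{n+1})$. This tends to zero for a design run infinitely often, and stays bounded away from zero for a design run finitely often. Hence all designs are run infinitely often, and $\theta^n\to\mu$.

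Set $I_x=N_xd_x/\lambda_x$ for $x\ge2$, $I_1=N_1d_2/\lambda_1$, and $I=\min_xI_x\asymp k$. Fix $\varepsilon\in(0,1)$. We show that, for large $n$, a design with $I_x\ge(1+\varepsilon)I$ is not optimal. The last-run argument of Theorem 1 then gives $I_x/I_y\to1$, as required.

Let $w(r)=\max_{z\ge2}u_z(r)/d_z^2$. Then $w(r)\le r/I^2$ and $w(1)=(1-O(1/k))/I^2$. Fix a small $\delta>0$. For $r\le\delta k$, each of the first $r$ increments of $u_z$ is at least $1-C\delta$ times the first. Applying this to the challengers attaining $w(1)$ and $w(r-1)$ gives

$$w(r)-w(r-1)\ge(1-C\delta)/I^2,\qquad1\le r\le\delta k.$$

A run of $x$ reduces $\sigma_1^2+\sigma_z^2$ by at most $d_z^2/I_x^2$. If $\delta$ is small relative to $\varepsilon$, any $r\le\delta k$ runs that begin with $x$ therefore reduce it by at most

$$d_z^2\big(I_x^{-2}+w(r-1)\big)\le d_z^2\big(w(r)-c\varepsilon/I^2\big).$$

Use the proof of Proposition 1, the identity $g(d,u)=d\,g(1,u/d^2)$, and (3). The expected improvement from these runs is at most

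$$C\,g\big(1,w(r)-c\varepsilon/I^2\big)\le Ce^{-c\varepsilon/\delta^2}\sum_zg(d_z,u_z(r)).$$

By (5), the event $\{R\le\delta k\}$ thus contributes at most $V/3$ to $Q_x$ when $\delta$ is small.

The complementary event contributes at most $CP(R>\delta k)$. On the other hand, $V\ge P(R\ge\delta k/2)\,e^{-Ck/\delta}$, and

$$\frac{P(R>\delta k)}{P(R\ge\delta k/2)}\le\Big(\sup_{m\ge n}(1-h_m)\Big)^{\delta k/3}.$$

This contribution is $o(V)$. Hence $Q_x<V$. ∎

## 4 EXAMPLE

Take three designs with means $(2,1,0)$ and unit variances. Table 1 gives the limiting behavior of the optimal policy for several integer-valued budget distributions. The entries follow from Theorems 1–3, and no simulation is involved.

Table 1: Limiting allocation of the optimal policy.

| Budget | Hazard rate | Limiting shares | $\lim N_2^n/N_3^n$ | Order of $N_2^n$ |
|---|---|---|---|---|
| Pareto | $\asymp1/n$ | $(1,0,0)$ | 4 | between $\sqrt n$ and $\sqrt{n\log n}$ |
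| Lognormal | $\asymp(\log n)/n$ | $(1,0,0)$ | 4 | $\sqrt{n\log n}$ |
| Weibull, shape $\alpha<1$ | $\asymp n^{\alpha-1}$ | $(1,0,0)$ | 4 | $n^{(1+\alpha)/2}$ |
| Poisson | $\to1$ | $(0.4,0.4,0.2)$ | 2 | $n$ |

The first three rows have the shares and ratio of EI, and the last has those of KG. The Glynn–Juneja shares solve $p_1^2=p_2^2+p_3^2$ and $1/p_3=3/p_1+4/p_2$. They are approximately $(0.469,0.464,0.067)$, with $p_2/p_3\approx7$, and match none of the rows.

## 5 CONCLUSION

When the budget is unknown and regularly heavy-tailed, the Bayes-optimal policy has the limiting allocation of EI. When the hazard rate tends to one, it has that of KG. Concentrating on the best design is therefore not in itself evidence of myopia. In the heavy-tailed setting, no policy that keeps a positive share for every design can be exactly optimal.

These results describe the optimal decisions on almost every sample path. They do not measure the Bayes risk lost by other policies, which is largely governed by nearly tied configurations (see Komiyama et al. 2021). Several questions remain open: the factor $\sqrt{\log n}$ for Pareto budgets, the exact shares for geometric budgets, and the analogous results when the objective is the probability of correct selection.
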